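# THE BAYES-INSPIRED INDIFFERENCE ZONE PROCEDURE UNDER COMMON RANDOM NUMBERS: THE EXACT ASYMPTOTIC WORST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes-inspired Indifference Zone (BIZ) procedure is asymptotically valid for non-normal samples with known variances, provided that the $k$ alternatives are simulated independently. We ask what remains of this guarantee under common random numbers. We consider BIZ with maximum elimination and nominal level $P^*>1/2$, in the limit where the indifference-zone parameter and the mean differences shrink proportionally. We find in closed form its worst probability of correct selection over all finite-variance noise with nonnegative correlations. This value is below $P^*$ for every $k\ge3$ and tends to $1+\log P^*$. In a normal slippage configuration with an independent best alternative, any fixed positive correlation common to the other alternatives breaks the guarantee once $k$ is large. Strong correlation also makes the expected sample size arbitrarily large.

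We then give a variant that needs only known bounds on the variances of pairwise differences. It meets the indifference-zone guarantee without any limit, under arbitrary dependence across alternatives, and its total sample size has a deterministic bound linear in $k$. As the error probability tends to zero, this bound is within a factor $2k/(k-1)$ of the best deterministic bound possible under a common variance bound.

## 1 INTRODUCTION

Simulated systems are often compared under common random numbers (CRN). Candidate inventory policies, for example, can all be run against the same stream of demands. The outputs then tend to be positively correlated, which should make the best system easier to identify. A procedure for ranking and selection should therefore keep its guarantee when CRN are used.

In the indifference-zone (IZ) formulation of Bechhofer (1954), the probability of correct selection (PCS) must be at least $P^*$ whenever the best mean exceeds all others by at least $\delta$. Nelson and Matejcik (1995) give two-stage procedures that allow CRN, and Kim and Nelson (2001) give a fully sequential one, KN. Like the procedure of Paulson (1964), KN combines pairwise comparisons through Bonferroni's inequality. Its worst-case sample size grows like $k\log k$ (Zhong and Hong 2022).

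Frazier (2014) introduced BIZ, which avoids Bonferroni's inequality and has a tight PCS bound in continuous time. Toscano-Palmerin and Frazier (2015) removed the assumption of normality and showed that the worst limiting PCS, as $\delta\to0$, is $P^*$. Both papers assume independence across alternatives. To our knowledge, the effect of dropping this assumption has not been studied.

We determine this effect for known variances, $P^*>1/2$, and the recommended elimination threshold $c=1-(P^*)^{1/(k-1)}$. Over all finite-variance noise with nonnegative correlations, the worst limiting PCS is exactly

$$
\Pi_k=\bigl(1-(k-1)c\bigr)\prod_{m=1}^{k-2}\left(1-\frac{mc^3}{(1-(m+1)c)^2}\right). \tag{1}
$$

This is less than $P^*$ for every $k\ge3$. The harm comes from correlation among the inferior alternatives. For a single-stage procedure with normal samples, such correlation can only help, by the inequality of Slepian (1962). For BIZ with many equicorrelated inferior alternatives, we prove the opposite monotonicity.

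At the usual confidence levels the loss is small, and we show how to correct for it. However, the expected sample size of BIZ is unbounded over the same class of correlations. Our last contribution is a variant that has neither defect and is valid for every $\delta>0$, given bounds on the variances of pairwise differences. It keeps the Bonferroni threshold $(k-1)/(1-P^*)$, but applies it to a sum of pairwise statistics instead of their maximum. This gives a deterministic sample bound linear in $k$.

Linear sample complexity is known in other settings. It is achieved by median elimination (Even-Dar, Mannor, and Mansour 2006), by knockout tournaments for normal samples (Zhong and Hong 2022), and by fixed-budget UCB procedures under moment conditions (Li, Fan, and Hong 2025). Hassidim, Kupfer, and Singer (2020) treat independent sub-Gaussian samples and give the stronger good-selection guarantee. Their large-$k$ constant is half of ours, while their constant valid for all $k$ is much larger. Our bound holds for every $k$, allows heavy tails and arbitrary dependence, and comes with a nearly matching lower bound.

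Section 2 describes the model, and Section 3 recalls BIZ. Section 4 proves (1), and Section 5 treats weak correlation. Section 6 presents the variant. Section 7 gives numerical values, and Section 8 concludes.

## 2 INDIFFERENCE-ZONE SELECTION WITH COMMON RANDOM NUMBERS

There are $k\ge2$ alternatives. Stage $t=1,2,\dots$ has an output vector $X_t=\mu+\xi_t\in\mathbb R^k$, and a procedure observes $X_{tx}$ if it samples alternative $x$ at that stage. The vectors $\xi_t$ are i.i.d. with mean zero, but their coordinates may be dependent. Thus random numbers are shared among samples taken in the same stage.

We label the best alternative $k$ and call the others *inferior*. The PCS is the probability that the procedure stops and selects the best alternative. The *IZ guarantee* requires $\mathrm{PCS}\ge P^*$ whenever the best mean exceeds every other mean by at least $\delta$.

For the asymptotic results, we follow Toscano-Palmerin and Frazier (2015) and put $\mu=\delta a$. The vector $a$, the law of $\xi_t$, and the variances $\lambda_x^2>0$ supplied to BIZ stay fixed as $\delta\to0$. We call such a problem *admissible* if $\xi_t$ has a finite covariance matrix $\Sigma$ and

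$$
a_k-a_x\ge1,\quad \Sigma_{xk}\ge0\quad(x<k),\qquad \Sigma_{xx}\le\lambda_x^2\quad(x\le k). \tag{2}
$$

This covers all nonnegatively correlated noise with known variances. It also allows the $\lambda_x^2$ to be only upper bounds.

One family of admissible problems will be extremal. For $0\le\rho<1$, let $\mathcal N_\rho$ be the slippage configuration $a=(0,\dots,0,1)$ with normal noise and

$$
\lambda_x^2=\Sigma_{xx}=1\ \ (x\le k),\qquad \Sigma_{xk}=0\ \ (x<k),\qquad \Sigma_{xy}=\rho\ \ (x,y<k,\ x\ne y).
$$

It describes several similar designs competing with one better design of a different kind. Its covariance matrix is nonsingular.

## 3 THE BIZ PROCEDURE

We use the known-variance version of Toscano-Palmerin and Frazier (2015), with no initial stage and with unit batches. Let $\lambda_z=\max_x\lambda_x$. By stage $t$, an alternative $x$ still in contention has received $n_{tx}=\lceil t\lambda_x^2/\lambda_z^2\rceil$ samples, whose sum is $Z_{tx}$. For $x\in A\subseteq\{1,\dots,k\}$, put $q_{0x}(A)=1/|A|$ and, for $t\ge1$,

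$$
q_{tx}(A)=\frac{\exp(\delta\beta_t(A)Z_{tx}/n_{tx})}{\sum_{y\in A}\exp(\delta\beta_t(A)Z_{ty}/n_{ty})},\qquad 
\beta_t(A)=\frac{\sum_{y\in A}n_{ty}}{\sum_{y\in A}\lambda_y^2}.
$$

In the proofs, these quantities are defined for all $t$ and $A$, using unobserved outputs where necessary.

**Algorithm: BIZ with maximum elimination.**

1. Set $c=1-(P^*)^{1/(k-1)}$, $A=\{1,\dots,k\}$, $P=P^*$ and $t=0$.
2. If $\max_{x\in A}q_{tx}(A)\ge P$, stop and select the maximizer.
3. While $\min_{x\in A}q_{tx}(A)\le c$, take a minimizer $x$, replace $P$ by $P/(1-q_{tx}(A))$, and remove $x$ from $A$.
4. Take the next stage of samples from $A$, increment $t$, and return to step 2.

Ties are broken by index. We always have $P^*\le P\le(1-c)^{|A|-1}$, so a sole survivor is selected.

In Sections 4 and 5 we assume $1/2<P^*<1$ and write $\gamma=-\log P^*\in(0,1)$. Since $(1-1/k)^{k-1}\le1/2$, we have $kc<1$. Hence BIZ neither stops nor eliminates at $t=0$.

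## 4 THE WORST CASE UNDER NONNEGATIVE CORRELATION

### 4.1 Proof Outline

The proof for independent samples rests on a symmetric Bayesian model, and correlation destroys that symmetry. We work instead with the odds $q_{tx}/q_{tk}$ against the best alternative. Under (2) they are approximately supermartingales, and hence so is their sum $S=1/q_{tk}$ between eliminations.

We construct an affine function $U_m(S)$, where $m$ is the number of inferior alternatives left. It starts at $\Pi_k$ and ends at the indicator of correct selection. Eliminating an inferior alternative can only increase it, and the increase vanishes when the inferior alternatives are tied. This gives both the lower bound and the extremal problem.

### 4.2 Preliminaries for the Proof of the Main Theorem

Fix an admissible problem and $H>0$. Put $h=\delta^2/\lambda_z^2$ and $T=\lceil H/h\rceil$. We use the filtration generated by the vectors $\xi_t$.

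**Lemma 1.** *There are numbers $\eta=\eta(\delta)\to0$ and positive supermartingales $R_{tx}$, with $R_{0x}=1$ and $R_{tk}\equiv1$, such that:*

1. *$|\log(R_{tx}/R_{t-1,x})|\le\eta$ for all $t$ and $x$.*
2. *Let $r_{tx}(A)=R_{tx}/\sum_{y\in A}R_{ty}$, and let $\theta$ be the first $t$ at which $|q_{tx}(A)-r_{tx}(A)|>\eta$ for some $A$ and $x\in A$. Then $\mathbb P(\theta\le T)\to0$.*
3. *In $\mathcal N_\rho$, the $R_{tx}$ are martingales.*

*Proof.* Let $I_{tx}=n_{tx}-n_{t-1,x}\in\{0,1\}$, and define

$$
D_{tx}=\delta\left(\frac{I_{tx}\xi_{tx}}{\lambda_x^2}-\frac{I_{tk}\xi_{tk}}{\lambda_k^2}\right),\qquad 
L_{tx}=\sum_{i\le t}D_{ix}-(a_k-a_x)ht.
$$

Both $\beta_t(A)$ and $n_{tx}/\lambda_x^2$ differ from $t/\lambda_z^2$ by a bounded amount. Writing $Z_{tx}/n_{tx}=\delta a_x+\bar\xi_{tx}$, we get

$$
\delta\beta_t(A)Z_{tx}/n_{tx}=a_xht+\delta n_{tx}\bar\xi_{tx}/\lambda_x^2+O(\delta^2+\delta|\bar\xi_{tx}|).
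$$

The variable $\sup_t|\bar\xi_{tx}|$ does not depend on $\delta$, and it is finite by the strong law. Therefore, uniformly in $t$, $A$ and $x,y\in A$,

$$
\log\bigl(q_{tx}(A)/q_{ty}(A)\bigr)=L_{tx}-L_{ty}+o_{\mathbb P}(1). \tag{3}
$$

Choose $\epsilon=\epsilon(\delta)\to0$ so slowly that $\epsilon^{-2}\mathbb E[|\xi_1|^2;\delta|\xi_1|>\epsilon]\to0$. Let $\tilde D_{tx}=D_{tx}\mathbf 1\{\delta|\xi_t|\le\epsilon\}$. Since $T=O(\delta^{-2})$, the probability of any truncation by stage $T$ tends to zero. Uniformly in $t$,

$$
|\tilde D_{tx}|=O(\epsilon),\qquad \mathbb E\tilde D_{tx}=o(\delta^2),\qquad \mathbb E\tilde D_{tx}^2=\operatorname{Var}D_{tx}+o(\delta^2).
$$

Taylor's theorem gives $\psi_{tx}:=\log\mathbb Ee^{\tilde D_{tx}}=\frac12\operatorname{Var}D_{tx}+o(\delta^2)$.

For $x<k$, put

$$
d_{tx}=(a_k-a_x-1)h+\frac12\left[\delta^2\left(\frac{I_{tx}}{\lambda_x^2}+\frac{I_{tk}}{\lambda_k^2}\right)-\operatorname{Var}D_{tx}\right].
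$$

By (2), $0\le d_{tx}=O(\delta^2)$, and $d_{tx}=0$ in $\mathcal N_\rho$. Hence

$$
R_{tx}=\exp\sum_{i\le t}(\tilde D_{ix}-\psi_{ix}-d_{ix})
$$

is a supermartingale, and a martingale in $\mathcal N_\rho$. Its logarithmic increments are uniformly $o(1)$.

For $t\le T$, we have $\sum_{i\le t}(\psi_{ix}+d_{ix})=(a_k-a_x)ht+o(1)$ uniformly. Thus $\max_{t\le T}|\log R_{tx}-L_{tx}|\to0$ in probability. By (3), all the claims hold if $\eta\to0$ slowly enough. ∎

In the rest of this section, constants in $O(\cdot)$ depend only on $k$ and $P^*$. If BIZ stops with two alternatives in contention, we count the loser as eliminated at that stage.

**Lemma 2.** *For small $\delta$, the following hold at all stages $t\le T$ with $t<\theta$. BIZ does not stop with three or more alternatives in contention. Every alternative in contention has $r_{tx}(A)\ge c-O(\eta)$. An alternative being eliminated has $r_{tx}(A)=c+O(\eta)$.*

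*Proof.* At the end of stage $t-1$, every survivor has $q_{t-1,x}(A)>c$. Lemma 1 gives $r_{tx}(A)\ge e^{-2\eta}(c-\eta)$, and removing other alternatives only increases this value. Every elimination in step 3 therefore occurs at $q=c+O(\eta)$.

It follows that, when $m+1$ alternatives remain,

$$
P=(1-c)^m+O(\eta),\qquad \max_xq_{tx}(A)\le1-mc+O(\eta).
$$

For $m\ge2$ we have $1-mc<(1-c)^m$, so BIZ cannot stop when $\eta$ is small. If it stops with $m=1$, the loser has $q\le1-P=c+O(\eta)$. ∎

Let $\tau$ be the stage at which alternative $k$ is eliminated or becomes the sole survivor, with $\tau=\infty$ if neither happens. Let $G=\{\tau\le T<\theta\}$.

**Lemma 3.** *For large $H$, $\limsup_{\delta\to0}\mathbb P(G^c)=O(1/H)$.*

*Proof.* Suppose that $\tau>T$ and $\theta>T$. By Lemma 2, alternative $k$ and some $x<k$ are in contention at the end of stage $T$. Then $q_{Tx}/q_{Tk}>c$, so (3) gives $L_{Tx}\ge\log c-o_{\mathbb P}(1)$. But $\mathbb EL_{Tx}\le-H$ and $\operatorname{Var}L_{Tx}\le2H+o(1)$. Apply Chebyshev's inequality to each $x$, and use Lemma 1. ∎

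Write $e_j=1-jc$, which is positive for $j\le k$. Define

$$
C_0=1/e_1,\qquad C_m=C_{m-1}(1+c^2/e_{m+1})\quad(1\le m\le k-1),\qquad U_m(S)=C_m(1-cS).
$$

**Lemma 4.** *We have $U_0(1)=1$, $U_m(1/c)=0$ and $U_{k-1}(k)=\Pi_k$. For $1\le m\le k-1$, there is $K_m>0$ such that*

$$
U_{m-1}((1-c)S)-U_m(S)=K_m(S-1/e_m). \tag{4}
$$

*Proof.* The first two identities are immediate. The left side of (4) is affine in $S$, with slope $K_m=c(C_m-(1-c)C_{m-1})>0$. At $S=1/e_m$, both of its terms equal $C_{m-1}(e_{m+1}+c^2)/e_m$. This proves (4).

Let $Q_m=C_me_{m+1}/e_m$. Then $Q_1=1$, and

$$
\frac{Q_{m+1}}{Q_m}=\frac{(e_{m+2}+c^2)e_m}{e_{m+1}^2}=1-\frac{mc^3}{e_{m+1}^2}.
$$

Hence $U_{k-1}(k)=e_{k-1}Q_{k-1}=\Pi_k$. This also shows that every factor in (1) is positive. ∎

### 4.3 The Main Result

**Theorem 1.** *Let $k\ge2$ and $1/2<P^*<1$, and run BIZ with maximum elimination.*

*(a) In every admissible problem, $\liminf_{\delta\to0}\mathrm{PCS}\ge\Pi_k$.*

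*(b) The bound is sharp: in $\mathcal N_\rho$, $\lim_{\rho\uparrow1}\limsup_{\delta\to0}\mathrm{PCS}=\Pi_k$.*

*(c) Let $k\ge3$, and let $N$ be the total number of samples. There is $K=K(k,P^*)>0$ such that, in every $\mathcal N_\rho$,*

$$
\liminf_{\delta\to0}\delta^2\,\mathbb EN\ge K/(1-\rho).
$$

*Proof.* Let $\hat\tau=\min(\tau,\theta,T)$. For $t<\hat\tau$, let $A_t$ be the set in contention at the end of stage $t$, and let $m_t=|A_t|-1$. Define

$$
M=-\sum_{0\le t<\hat\tau}cC_{m_t}\sum_{x\in A_t}(R_{t+1,x}-R_{tx}).
$$

The event $\{t<\hat\tau\}$ and the set $A_t$ are known at stage $t$. By Lemma 1, $\mathbb EM\ge0$, with equality in $\mathcal N_\rho$.

For $t<\hat\tau$, we have $\sum_{x\in A_t}R_{tx}=1/r_{tk}(A_t)\le1/(c-\eta)$. One more stage multiplies this sum by at most $e^\eta$. The sum defining $M$ telescopes on each of the at most $k$ intervals on which $A_t$ is constant. Hence $|M|=O(1)$.

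On $G$, follow $U_m(S)$ through the run, where $m=|A|-1$ and $S=\sum_{x\in A}R_{tx}=1/r_{tk}(A)$.

- It starts at $\Pi_k$, and its changes due to sampling add up to $M$.
- When an inferior alternative is eliminated, $S$ becomes $(1-c)S+O(\eta)$ by Lemma 2. By (4), the value changes by $K_m(S-1/e_m)+O(\eta)$.
- If $k$ is the sole survivor, the final value is $U_0(1)=1$. If $k$ is eliminated, then $S=1/c+O(\eta)$ at that moment, and the value is $O(\eta)$.

Let $J$ be the sum of the terms $K_m(S-1/e_m)$ in the second item. On $G$, we have $J=O(1)$ and

$$
\mathbf 1\{\text{correct selection}\}=\Pi_k+M+J+O(\eta).
$$

Taking expectations gives

$$
\mathrm{PCS}=\Pi_k+\mathbb EM+\mathbb E[J;G]+O(\eta+\mathbb P(G^c)). \tag{5}
$$

*(a)* At each elimination counted in $J$, all $m$ inferior alternatives have $r\ge c-O(\eta)$. Thus $1/S\le e_m+O(\eta)$, and $J\ge-O(\eta)$. By (5) and Lemma 3, $\liminf\mathrm{PCS}\ge\Pi_k-O(1/H)$. Let $H\to\infty$.

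*(b)* In $\mathcal N_\rho$, (3) holds with no error term. For $0<\varepsilon<1$, let

$$
\mathcal E=\{|L_{tx}-L_{ty}|\le\varepsilon\text{ for all }t\le T\text{ and }x,y<k\}.
$$

Kolmogorov's maximal inequality gives

$$
\limsup_{\delta\to0}\mathbb P(\mathcal E^c)\le2k^2(1-\rho)H/\varepsilon^2. \tag{6}
$$

On $G\cap\mathcal E$, whenever one inferior alternative is eliminated, all those in contention have $r\le ce^\varepsilon+O(\eta)$. Thus $1/S\ge e_m-O(\varepsilon+\eta)$, and $J\le O(\varepsilon+\eta)$. Since $\mathbb EM=0$, (5) gives

$$
\limsup_{\delta\to0}\mathrm{PCS}\le\Pi_k+O\bigl(\varepsilon+1/H+(1-\rho)H/\varepsilon^2\bigr).
$$

Let $\rho\uparrow1$, then $\varepsilon\to0$ and $H\to\infty$, and combine with (a).

*(c)* Fix $\varepsilon\in(0,1)$ with $e^{-2\varepsilon}>kc$ and $(1+e^{-2\varepsilon})^{-1}<P^*$. Let $\mathcal B$ be the event that $L_{t1}$ exceeds $\log(1/c)$ before falling below $-\varepsilon$. The law of this random walk does not depend on $\rho$. By Donsker's theorem, $\liminf_{\delta\to0}\mathbb P(\mathcal B)\ge p_0$ for some $p_0=p_0(k,P^*)>0$. Take $H=p_0\varepsilon^2/(4k^2(1-\rho))$. By (6), $\liminf\mathbb P(\mathcal B\cap\mathcal E)\ge p_0/2$.

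On $\mathcal B\cap\mathcal E$, consider a stage $t\le T$ at which all inferior alternatives remain, and at which either $L_{t1}\ge-\varepsilon$ or $k$ is already eliminated. Each inferior alternative then has at least $e^{-2\varepsilon}$ times the weight of any other contender. Its $q$ is therefore at least $e^{-2\varepsilon}/k>c$, so it is not eliminated. Since there are at least two inferior alternatives, no $q$ exceeds $(1+e^{-2\varepsilon})^{-1}<P$, so BIZ does not stop.

Alternative $k$ is eliminated no later than the stage at which $L_{t1}$ exceeds $\log(1/c)$. By induction, the preceding paragraph applies at every $t\le T$. So $N\ge T\ge H/\delta^2$ on $\mathcal B\cap\mathcal E$, which proves (c). ∎

**Corollary 1.** *For $k\ge3$ we have $\Pi_k<P^*$, and $\Pi_k\to1+\log P^*$ as $k\to\infty$. For $0<\alpha\le1/2$, BIZ run at nominal level $e^{-\alpha}$ has $\liminf_{\delta\to0}\mathrm{PCS}\ge1-\alpha$ for every $k$ and every admissible problem. No smaller nominal level in $(1/2,1)$ has this property.*

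*Proof.* Put $n=k-1$. Then $nc\le\gamma<1$, and $nc\to\gamma$ as $k\to\infty$. From (1),

$$
1-nc-\frac{n(n-1)c^3}{2(1-nc)}\le\Pi_k\le1-nc.
$$

This gives the limit. For $n\ge2$ it also gives $\Pi_k\le1-nc<(1-c)^n=P^*$.

If $\gamma\le1/2$, then $(n-1)c\le1-nc$, so

$$
\Pi_k\ge1-n(c+c^2/2)\ge1+n\log(1-c)=1-\gamma.
$$

Take $\gamma=\alpha$. A smaller nominal level has $\gamma>\alpha$, and fails for large $k$ by Theorem 1(b). ∎

## 5 WEAK CORRELATION WITH MANY ALTERNATIVES

Theorem 1(b) uses correlations close to one. We now show that every $\rho>0$ breaks the guarantee when $k$ is large.

In this limit the elimination level becomes a deterministic curve. The curve is a reversed barrier of the kind associated with the Skorokhod embedding of Rost (1971), and we prove its uniqueness by the argument of Loynes (1970). The passage to the limit is of the kind used for particles that interact through hitting times, as in Cuchiero, Rigger, and Svaluto-Ferro (2020).

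Let $B$ be a standard Brownian motion and $W(u)=B(u)-u/2$. For a right-continuous nondecreasing $F:[0,\infty)\to[0,1]$ and a continuous path $w$, put

$$
b_F(u)=\log\gamma-\gamma F(u),\qquad \Delta_u(w,F)=\inf_{0\le v\le u}\bigl(w(v)-b_F(v)\bigr).
$$

**Lemma 5.** *(a) If $w$ is a Brownian motion from zero with any drift and positive variance, then $\mathbb P(\Delta_u(w,F)=0)=0$ for all $u$ and $F$.*

*(b) At most one $F$ satisfies*

$$
F(u)=\mathbb P(\Delta_u(W,F)\le0)\quad\text{at all its continuity points }u>0. \tag{7}
$$

*Such an $F$ is a continuous distribution function with $F(0)=0$. At the first time $\tau_F$ that $W$ meets $b_F$, the value $W(\tau_F)$ is uniform on $[\log\gamma-\gamma,\log\gamma]$.*

*Proof.* (a) We have $b_F\le\log\gamma<0=w(0)$, so an infimum equal to zero is approached only at times bounded away from zero. For each path, there is therefore at most one $\vartheta$ for which adding the drift $\vartheta v$ makes $\Delta_u$ zero. By Fubini's theorem, the probability vanishes for almost every added drift. By the Cameron–Martin theorem, it vanishes with no added drift.

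(b) Let $\tau_F=\inf\{u:\Delta_u(W,F)\le0\}$. It is positive and has finite mean, because $\log\gamma-\gamma\le b_F\le\log\gamma$. By (7), $F$ is its distribution function. Since $b_F$ is nonincreasing, $\tau_F=u$ forces $W(u)=b_F(u-)$, which has probability zero. Thus $F$ is continuous and $F(\tau_F)$ is uniform on $[0,1]$. This gives the stated law $\nu$ of $W(\tau_F)=b_F(\tau_F)$.

Suppose that $F_1$ and $F_2$ are solutions, with hitting times $\tau_1$ and $\tau_2$, and let $\tau_0=\min(\tau_1,\tau_2)$. Put $s_i(y)=\sup\{u:b_{F_i}(u)\ge y\}$, with $\sup\emptyset=-\infty$. Then $y\le b_{F_i}(u)$ exactly when $u\le s_i(y)$.

Let $\Gamma=\{y:s_1(y)\ge s_2(y)\}$. If $W(\tau_0)\in\Gamma$ then $\tau_0=\tau_1$, and otherwise $\tau_0=\tau_2$. For every Borel set $E$,

$$
\mathbb P(W(\tau_0)\in E)\le\nu(E\cap\Gamma)+\nu(E\setminus\Gamma)=\nu(E).
$$

So $W(\tau_0)$ also has law $\nu$. By Wald's identity, $\mathbb E\tau_i=-2\mathbb EW(\tau_i)$ is the same for $i=0,1,2$. Hence $\tau_1=\tau_2$ almost surely, and $F_1=F_2$. ∎

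**Theorem 2.** *Let $1/2<P^*<1$. There is a strictly decreasing function $\pi$ on $[0,1)$, with $\pi(0)=P^*$, such that BIZ with maximum elimination satisfies, in $\mathcal N_\rho$,*

$$
\lim_{k\to\infty}\limsup_{\delta\to0}|\mathrm{PCS}-\pi(\rho)|=0.
$$

*Proof.* For $x<k$, write $\xi_{tx}=\sqrt\rho\,\zeta_{t0}+\sqrt{1-\rho}\,\zeta_{tx}$ with independent standard normal $\zeta$'s. Measure time by $u=(1-\rho)\delta^2t$. Subtract $\delta\sqrt\rho\sum_{i\le t}\zeta_{i0}+u/2$ from every exponent $\delta Z_{tx}$, which leaves $q$ unchanged.

The inferior exponents become independent copies $W_1,\dots,W_{k-1}$ of $W$, observed on a grid. The exponent of the best becomes a Brownian motion $W_*$ with variance $\kappa$ and drift $\kappa/2$ per unit time, where

$$
\kappa=(1+\rho)/(1-\rho).
$$

It suffices to prove convergence along every sequence $\delta_k$ that tends to zero fast enough. Apply Lemmas 1–3 with a sufficiently large $H=H_k\to\infty$. We may then assume that, with probability tending to one:

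- $\tau\le T$;
- through stage $T$, BIZ does not stop with three or more contenders, and each elimination has $|q/c-1|\le1/k$;
- through stage $T$, no path oscillates by more than $1/k$ over a grid interval.

*Step 1: the elimination level.* Let $F_k(u)$ be the fraction of alternatives eliminated by time $u$. Let $Y$ be the sum of the exponentiated paths still in contention. An elimination multiplies $Y$ by $1-q$ and divides $P$ by $1-q$. So $\Lambda=YP/(kP^*)$, which starts at one, changes only through sampling.

The processes $e^{W_x}$ are independent martingales, and $P/P^*\le2$. Their contribution to $\Lambda$ is therefore a martingale with variance at most $4e^u/k$ at time $u$. Since $P$ is monotone, summation by parts bounds the contribution of the best by an absolute constant times $k^{-1}\sup_{v\le u}e^{W_*(v)}$. By Doob's inequality, $\Lambda\to1$ in probability, uniformly on bounded intervals.

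Also, $kc\to\gamma$ and $P/P^*=\exp(\gamma F_k+o(1))$. The elimination level is thus

$$
\log(cY)=b_{F_k}+o_{\mathbb P}(1).
$$

Within a stage, the same relation holds with the current eliminated fraction. For fixed $u$, a positive fraction of the paths stays above $\frac12\log\gamma$ on $[0,u]$. So BIZ is still running at time $u$, with probability tending to one.

It follows that there are $\varepsilon_k\to0$ in probability such that, for the path $w$ of every alternative and uniformly for bounded $u$,

$$
\Delta_u(w,F_k)<-\varepsilon_k\ \Longrightarrow\ \text{eliminated by time }u\ \Longrightarrow\ \Delta_u(w,F_k)\le\varepsilon_k. \tag{8}
$$

*Step 2: convergence of $F_k$.* The empirical law of $W_1,\dots,W_{k-1}$ converges to the law of $W$. By (8), $F_k(u)$ lies, up to $1/k$, between the empirical probabilities of the two outer events.

By Helly's theorem and Skorokhod's representation, every subsequence has a further subsequence along which the empirical law, the errors $\varepsilon_k$, and $F_k$ converge almost surely. Here $F_k$ converges to a possibly random $F$ at its continuity points. At these points, (8) gives $F(u)\le\mathbb P(\inf_{v\le u}W(v)\le\log\gamma)$. Hence $F(0)=0$.

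Fix a realization and a continuity point $u>0$. By monotonicity of the $F_k$, locally uniform convergence $w_k\to w$ implies $\Delta_u(w_k,F_k)\to\Delta_u(w,F)$. The extended continuous mapping theorem and Lemma 5(a) now show that $F$ satisfies (7). So (7) has a solution. By Lemma 5(b), this solution is unique and continuous, and $F_k\to F$ locally uniformly in probability.

*Step 3: the best alternative.* By (8) and Lemma 5(a), the probability that the best is eliminated by time $u$ tends to $\mathbb P(\Delta_u(W_*,F)\le0)$.

To control later times, note that $k^{-1}\sum_{x<k}e^{W_x}$ is a positive martingale with mean less than one. It stays below $\ell$ forever with probability at least $1-1/\ell$. On that event, for large $k$, the best can have $q\le2c$ at time $v$ only if $e^{W_*(v)}\le3\ell$. Since $W_*$ drifts to infinity, the probability that this happens after time $u$ vanishes as $u\to\infty$. Letting $u\to\infty$ and then $\ell\to\infty$, we obtain

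$$
\mathrm{PCS}\to\pi(\rho):=\mathbb P\bigl(B(v)+v/2>b_F(v/\kappa)\text{ for all }v\ge0\bigr).
$$

*Step 4: properties of $\pi$.* Increasing $\rho$ increases $\kappa$ and raises the boundary $b_F(v/\kappa)$. The rise is strict somewhere, since $F$ is continuous and nonconstant. With positive probability, the path crosses the higher boundary and stays above the lower one forever. So $\pi$ is strictly decreasing.

Finally, $e^W$ is the likelihood ratio of drift $1/2$ against drift $-1/2$. By Lemma 5(b),

$$
1-\pi(0)=\mathbb Ee^{W(\tau_F)}=\int_0^1\gamma e^{-\gamma y}\,dy=1-P^*.\qquad∎
$$

## 6 A FINITE-SAMPLE GUARANTEE UNDER ARBITRARY DEPENDENCE

With a common variance $\lambda^2$, the BIZ elimination rule for $x$ reads

$$
\sum_{y\in A\setminus\{x\}}\exp\bigl(\delta(Z_{ty}-Z_{tx})/\lambda^2\bigr)\ge1/c-1.
$$

Its robustness in Theorem 1(a) comes from summing pairwise supermartingales. Its slowness in Theorem 1(c) arises because these terms do not grow when two alternatives stay tied. We keep the sum and change the terms.

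The averaging of pairwise supermartingales is also used in the sequential model confidence sets of Arnold et al. (2024). The transformation below is of the type introduced by Catoni (2012) and used sequentially by Wang and Ramdas (2023). Its tuning was suggested by the two-point laws that are extremal for Hellinger distance under moment constraints (Nishiyama 2020).

In this section $\delta>0$ is fixed and $\alpha=1-P^*\in(0,1)$. We drop (2), and assume only that there are known numbers $\sigma_{xy}=\sigma_{yx}>0$ with

$$
\operatorname{Var}(X_{tx}-X_{ty})\le\sigma_{xy}^2\qquad(x\ne y). \tag{9}
$$

Define

$$
g_{xy}=\tfrac12\log\left(1+\frac{\delta^2}{\sigma_{xy}^2}\right),\qquad 
\omega_{xy}=\frac{\delta}{\sigma_{xy}\sqrt{\sigma_{xy}^2+\delta^2}},\qquad g=\min_{x\ne y}g_{xy},
$$

$$
V_{txy}=\exp\Bigl(g_{xy}t+\sum_{i\le t}\operatorname{arsinh}\bigl(\omega_{xy}(X_{iy}-X_{ix})\bigr)\Bigr).
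$$

**Algorithm: pooled elimination.** Start with $A=\{1,\dots,k\}$. At each stage $t=1,2,\dots$:

1. Sample every alternative in $A$ once.
2. While some $x\in A$ has $\sum_{y\in A\setminus\{x\}}V_{txy}\ge(k-1)/\alpha$, remove one with the largest sum.
3. If one alternative remains, select it.

**Lemma 6.** *For all $x\ne y$, we have $V_{txy}V_{tyx}=e^{2g_{xy}t}$. If $\mu_x-\mu_y\ge\delta$, then $V_{txy}$ is a supermartingale.*

*Proof.* The first claim holds because $\operatorname{arsinh}$ is odd. For the second, drop the subscripts and put $s=\sqrt{\sigma^2+\delta^2}$. The function

$$
f(d)=e^{\operatorname{arsinh}(\omega d)}=\omega d+\sqrt{1+\omega^2d^2}
$$

is increasing. To bound $\mathbb Ef(D)$ for $D=X_{ty}-X_{tx}$, we may therefore shift $D$ upward until its mean is $-\delta$. Then $\mathbb ED^2\le s^2$, and Jensen's inequality gives

$$
\mathbb Ef(D)\le-\omega\delta+\sqrt{1+\omega^2s^2}=-\frac{\delta^2}{\sigma s}+\frac s\sigma=\frac\sigma s=e^{-g_{xy}}.\qquad∎
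$$

**Theorem 3.** *(a) Under (9), pooled elimination meets the IZ guarantee for every $k\ge2$ and $\delta>0$. On every sample path, its total sample size satisfies*

$$
N\le k+\frac{k\log(e/\alpha)+\log k}{g}. \tag{10}
$$

*(b) Let all $\sigma_{xy}=\sigma$. Suppose that a procedure, possibly adaptive and randomized, meets the IZ guarantee for every law satisfying (9) and never takes more than $\bar N$ samples. Then*

$$
\bar N\ge\frac{k-1}{2g}\log\frac{k-1}{k\alpha}. \tag{11}
$$

*Proof.* (a) Define $V$ for all pairs and stages, using unobserved outputs where necessary. If $k$ is best by at least $\delta$, then $\sum_{y<k}V_{tky}$ is a positive supermartingale starting at $k-1$. By Ville's maximal inequality, it ever reaches $(k-1)/\alpha$ with probability at most $\alpha$. Otherwise $k$ is never eliminated.

Suppose that $m\ge2$ alternatives remain at the end of stage $t$. Lemma 6 gives $V_{txy}+V_{tyx}\ge2e^{gt}$. Summing the survival conditions,

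$$
m\,\frac{k-1}{\alpha}>\sum_{x\in A}\ \sum_{y\in A\setminus\{x\}}V_{txy}\ge m(m-1)e^{gt}.
$$

Hence, for $1\le j\le k-1$, at most $j$ alternatives remain after stage

$$
t_j=\left\lceil\frac1g\log\frac{k-1}{j\alpha}\right\rceil.
$$

In particular, the procedure stops. The alternative whose removal leaves $j$ survivors receives at most $t_j$ samples, and the winner receives at most $t_1$. Thus

$$
N\le t_1+\sum_{j=1}^{k-1}t_j\le k+\frac1g\left[k\log\frac1\alpha+\log(k-1)+\log\frac{(k-1)^{k-1}}{(k-1)!}\right].
$$

The last logarithm is at most $k-1$, which proves (10).

(b) Let $p=\delta^2/(\sigma^2+\delta^2)$, so that $1-p=e^{-2g}$. In problem $x$, alternative $x$ returns $\delta/p$ with probability $p$ and zero otherwise. All other alternatives return zero. Alternative $x$ has mean $\delta$ and variance $\sigma^2$, so the guarantee applies.

Run the procedure on data that are all zero. Let $N_x$ be the number of samples it takes from $x$, and let $\hat x$ be its selection. These depend only on its internal randomization. Every finite run of zeros has positive probability in each of the problems, so $\sum_xN_x\le\bar N$.

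Given the randomization, problem $x$ reproduces this run with probability $e^{-2gN_x}$. Hence $\alpha\ge\mathbb E[e^{-2gN_x};\hat x\ne x]$. Summing over $x$ and using convexity,

$$
k\alpha\ge\mathbb E\sum_{x\ne\hat x}e^{-2gN_x}\ge(k-1)e^{-2g\bar N/(k-1)}.
$$

This is (11). ∎

As $\alpha\to0$, the ratio of (10) to (11) tends to $2k/(k-1)$. With $\sigma=\max\sigma_{xy}$, we have $1/g\le2\sigma^2/\delta^2+1$. A known reduction of $\sigma^2$ through CRN therefore reduces the bound almost proportionally when $\delta/\sigma$ is small.

## 7 NUMERICAL ILLUSTRATION

The following worst limiting values of the PCS are computed from (1). They are not simulation estimates.

| $P^*$ | $k=3$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|
| 0.75 | 0.7288 | 0.7156 | 0.7123 |
| 0.90 | 0.8972 | 0.8952 | 0.8946 |
| 0.95 | 0.9493 | 0.9488 | 0.9487 |

By Corollary 1, nominal levels $0.9049$ and $0.9513$ secure asymptotic levels $0.90$ and $0.95$ for every $k$ and every admissible problem.

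For $k=1000$, $\alpha=0.05$ and a common bound $\sigma=10\delta$, pooled elimination never takes more than $806{,}000$ samples. No procedure valid over the same class can have a deterministic budget below $300{,}000$.

## 8 CONCLUSION

For maximum elimination and $P^*>1/2$, we have found exactly how much of the asymptotic BIZ guarantee survives nonnegative correlation. A small change of nominal level restores the PCS at the usual confidence levels, but it does not bound the sample size. Pooled elimination gives both a finite-sample guarantee and a deterministic linear budget, given bounds on the variances of differences.

We have not treated estimated variances or smaller elimination thresholds. It also remains open whether the monotonicity in Theorem 2 holds for each fixed $k\ge3$, and what the optimal constant between (10) and (11) is.
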